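# Nearly Minimax Optimal Random-Frequency Designs with Spillover and Carryover Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units are treated repeatedly, an outcome may depend on the treatments of other units and on those of the preceding $p$ periods. Yu, Ma and Liu (2025) found the minimax design for direct and spillover effects when the decision points are fixed, the randomizations are independent, and the Horvitz–Thompson estimator is used. We remove all three restrictions. Our design alternates between two treated probabilities at a randomly drawn frequency, and our unbiased estimators give extra weight to the ends of each uncontaminated stretch. With $T$ periods, outcomes bounded by $B$, and at least six units in each group, the combined risk is at most $(32/3)(p+1)B^2/(T-p)$. Asymptotically, no design and estimator can bring the constant below $8$, even with adaptive assignment and bias. The procedure is therefore minimax within a factor of $4/3$. It improves on the earlier optimum by a factor of at least $3p/(p+1)$, and by an unbounded factor for extreme treated probabilities. We also determine the minimax rate for every population size and establish asymptotic normality for a restarted version of the design.

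*Keywords:* carryover effects; design-based inference; minimax risk; spillover effects; switchback experiments.

## 1 Introduction

The classical analysis of randomized experiments lets each outcome depend on a single treatment. Vaccination programs and online marketplaces violate this assumption, because treating one person affects others. Hudgens and Halloran (2008) separated direct effects from spillover effects by randomizing in two stages, and Aronow and Samii (2017) developed estimators for general exposure mappings.

A second difficulty is that treatments persist. For a single unit with carryover of order $p$, Bojinov et al. (2023) found the fixed decision points that minimize the worst-case variance of the Horvitz–Thompson estimator. The resulting variance is asymptotically $16pB^2/T$. Yu et al. (2025) solved the corresponding two-stage problem with many units. We call the designs in these papers *regular*.

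Later work has enlarged the class of designs. Closest to ours is Hu (2026), who alternates treatments over runs of independent random lengths and bounds the Horvitz–Thompson variance by a spectral density. For a single unit in continuous time, this reduces the worst-case error of the fixed-block design by at least 32%. Guo and Liang (2026) and Chen et al. (2026) optimize other criteria for temporal and network-temporal experiments. Joint optimization over designs and estimators has been studied without interference by Sudijono et al. (2026) and Hull (2026). Kandiros et al. (2026) bound the corresponding minimax rates on networks.

These results leave open how far the optimal regular design is from the best possible procedure. Our first contribution answers this question up to a factor of $4/3$. We give an explicit procedure, a finite-sample bound on its risk, and a lower bound for all procedures. The upper bound does not depend on the number of units or the treated probabilities, provided that every group has at least six units.

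Our second contribution concerns arbitrary population sizes. A variant of the procedure strictly improves the asymptotic risk of Yu et al. (2025) at every parameter value with $p\ge1$, and it yields the minimax rate. We also prove a central limit theorem.

Several ingredients are borrowed. The spectral view of alternating runs is due to Hu (2026), and random partitions were used under interference by Ugander and Yin (2023). Randomly dilating and shifting a grid is a device from numerical integration (Krieg and Novak, 2017; Ullrich, 2017). End corrections in systematic sampling go back to Yates (1948), and ours have the form of generalized least squares weights under first-order autoregressive errors. The new step is a frequency distribution for which these weights control all harmonics of the design at once.

Section 2 sets up the problem and describes the design. Section 3 gives the estimators and the risk bounds, Section 4 treats inference, and Section 5 contains a numerical comparison. Section 6 concludes. All proofs are in the Supplementary Material.

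## 2 Framework and notation

### 2.1 Notation and assumptions

We use the model of Yu et al. (2025). There are $N$ units and $T$ periods. In period $t$ the experimenter chooses a treated probability $Q_t\in\{q_1,q_2\}\subset(0,1)$ and treatment statuses $Z_{i,t}\in\{0,1\}$. Potential outcomes are fixed.

**Assumption 1** (Non-anticipativity, finite carryover and stratified interference). For a known integer $p$ with $1\le p<T$, the outcome $Y_{i,t}$ depends on the assignment only through $(Q_s,Z_{i,s})$ for $\max(1,t-p)\le s\le t$.

**Assumption 2** (Bounded potential outcomes). All potential outcomes lie in $[-B,B]$.

Let $\mathcal Y$ be the set of potential outcome arrays $\mathbb Y$ satisfying both assumptions. Write $\bar q=1-q$ and
$$
n=T-p,\qquad m=p+1,\qquad q_*=\min(q_1,\bar q_1,q_2,\bar q_2).
$$

### 2.2 Causal effects

For $t>p$, let $Y_{i,t}(q,z)$ be the outcome when $(Q_s,Z_{i,s})=(q,z)$ throughout $[t-p,t]$. Let $\bar Y(q,z)$ be its average over all units and all $t>p$. The direct and spillover effects are
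$$
\tau^d(q)=\bar Y(q,1)-\bar Y(q,0),\qquad \tau^s(z)=\bar Y(q_1,z)-\bar Y(q_2,z).
$$

### 2.3 Assignment mechanism

Define
$$
\theta=\frac{\pi}{\sqrt6\,m},\qquad \alpha=\frac1{e^\theta-1},\qquad \beta=\frac{1+2\alpha}{m},
$$
so that $\beta=m^{-1}\coth(\theta/2)\ge2\sqrt6/\pi>3/2$. For $v\in[0,1]$, let
$$
D(v)=1+(\beta-1)v,\qquad g(v)=\frac1{1+6v^2}-\frac{3-v^2}{60}>0 .
$$
The *random-frequency design* with cutoff $\epsilon\in(0,1)$ has three components.

**Frequency and phase.** Draw $V\in[\epsilon,1]$ with density $D(v)^2g(v)/c_\epsilon$, where $c_\epsilon$ is the normalizing constant. Independently, draw $U$ uniformly on $[0,2)$. Set $x_t=U+Vt/m$ for every integer $t$.

**Treated probability.** Set $Q_t=q_1$ if $\lfloor x_t\rfloor$ is even, and $Q_t=q_2$ otherwise. A *run* is a maximal interval of integers on which $Q_t$ is constant. Its length is $\lfloor m/V\rfloor$ or $\lceil m/V\rceil$, and hence at least $m$.

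**Treatment status.** Statuses are drawn independently for each run and held fixed within it. We consider two versions.

- *Complete version* ($\epsilon=1/125$). In a run at level $q$, round $Nq$ randomly to an adjacent integer, preserving its mean. Treat a uniformly chosen set of that size.
- *Bernoulli version* ($\epsilon=1/5$). In a run at level $q$, treat the units independently with probability $q$.

## 3 Nearly minimax optimal design

### 3.1 Causal effect estimators

Call a period *clean* if it is not among the first $p$ periods of its run. Let $I_t(q)$ indicate that $t$ is clean and $Q_t=q$. Let $I_t^{\rm first}(q)$ and $I_t^{\rm last}(q)$ indicate that $t$ is the first or the last clean period of a run at level $q$. Both may equal one. Define
$$
W_t(q)=\frac{2}{D(V)}\left\{I_t(q)+\alpha I_t^{\rm first}(q)+\alpha I_t^{\rm last}(q)\right\},
$$
$$
\hat Y(q,z)=\frac1n\sum_{t=p+1}^T\frac{W_t(q)}{N_t(z)}\sum_{i:Z_{i,t}=z}Y_{i,t}.
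$$
In the complete version, $N_t(z)$ is the number of units with status $z$. In the Bernoulli version, $N_t(1)=NQ_t$ and $N_t(0)=N(1-Q_t)$. Substituting $\hat Y$ for $\bar Y$ gives $\hat\tau^d(q)$ and $\hat\tau^s(z)$. Computing these estimators does not require knowledge of $B$.

### 3.2 Minimax risk

For weights $\psi_d,\psi_s\ge0$ summing to one, the combined risk is
$$
\mathcal L=\psi_d\sum_{q=q_1,q_2}E\{\hat\tau^d(q)-\tau^d(q)\}^2+\psi_s\sum_{z=0,1}E\{\hat\tau^s(z)-\tau^s(z)\}^2 .
$$
A general *procedure* chooses the assignments of period $t$ from a random seed and the outcomes observed before $t$. Its estimators are arbitrary functions of the seed and the data. We require only that $Q_t$ retain its meaning: for all $i,t,q$ and $\mathbb Y$,
$$
\mathrm{pr}(Q_t=q,\ Z_{i,t}=1)=q\,\mathrm{pr}(Q_t=q).\tag{1}
$$
Let $\mathcal R^*$ be the infimum of $\sup_{\mathcal Y}\mathcal L$ over all procedures. Let $\mathcal R_{\rm com}$ and $\mathcal R_{\rm Ber}$ be the values of $\sup_{\mathcal Y}\mathcal L$ for our two versions.

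**Theorem 1** (Risk of the random-frequency design). *Suppose that Assumptions 1–2 hold and $Nq_*\ge6$. In the complete version, each of the four estimators is unbiased and has variance at most $16mB^2/(3n)$. Hence, for every $(\psi_d,\psi_s)$,*
$$
\mathcal R_{\rm com}\le\frac{32}{3}\,\frac{(p+1)B^2}{T-p}.
$$

The bound has no term in $N$. Variation between units creates second-stage variance, but it also reduces the squared population mean, which drives the first-stage variance. With six units in each group, the reduction pays for the increase.

**Theorem 2** (Lower bound for all procedures). *Let $J=\lfloor n/m\rfloor\ge1$. For all $N,q_1,q_2,\psi_d,\psi_s$,*
$$
\mathcal R^*\ge\frac{8m^2JB^2}{n^2}\,(1-2J^{-1/5})_+^2 .
$$
*For procedures with unbiased estimators, the last factor can be omitted.*

Combining the two theorems gives the main result.

**Corollary 1** (Minimax optimality within $4/3$). *As $T/p\to\infty$, uniformly over all parameters with $Nq_*\ge6$,*
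$$
\{8-o(1)\}\frac{(p+1)B^2}{T-p}\le\mathcal R^*\le\mathcal R_{\rm com}\le\frac{32}{3}\,\frac{(p+1)B^2}{T-p}.
$$

To cover small groups, define
$$
\kappa_0=8\psi_d\left(1-\frac2N\right)_++8\psi_s\left(1-\frac1N\right),\qquad
\kappa_1=\frac2N\left(\frac1{q_1\bar q_1}+\frac1{q_2\bar q_2}\right).
$$

**Theorem 3** (Arbitrary population size). *Under Assumptions 1–2, the estimators of the Bernoulli version are unbiased, and*
$$
\mathcal R_{\rm Ber}\le\left(2\kappa_0+\tfrac52\kappa_1\right)mB^2/n .
$$
*Moreover, whenever $n\ge m$, up to absolute constants,*
$$
\mathcal R^*\asymp B^2\min\left\{1,\ \frac mn\left(1+\frac1{Nq_*}\right)\right\}.
$$

Now let $\mathcal R_{\rm reg}$ be the worst-case risk of the optimal design in Theorem 2 of Yu et al. (2025).

**Corollary 2** (Comparison with the optimal regular design). *Let $T\to\infty$ with the other parameters fixed.*

*(1) If $Nq_*\ge6$, then*
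$$
\liminf\frac{\mathcal R_{\rm reg}}{\mathcal R_{\rm com}}\ge\frac{3p}{2(p+1)}\max\left\{1+\sqrt{1+\psi_d},\ \frac1{2q_*\sqrt N}\right\}.
$$
*(2) For all $N,q_1,q_2,\psi_d,\psi_s$, we have $\liminf\mathcal R_{\rm reg}/\mathcal R_{\rm Ber}>2p/(p+1)\ge1$.*

For large $p$, part (1) guarantees a gain approaching $3$ for spillover effects and $3.62$ for direct effects. When $q_*=6/N$, the gain is at least $\sqrt N/16$.

**Remark** (Single-unit experiments). Let $q_1,q_2$ label treatment and control for one unit. By Lemma S2, the estimator $n^{-1}\sum_{t>p}\{W_t(q_1)-W_t(q_2)\}Y_t$ with $\epsilon=1/125$ is unbiased and has variance at most $16mB^2/(3n)$. The proof of Theorem 2 gives the lower bound $\{4-o(1)\}mB^2/n$. Thus the constant $16p$ of Bojinov et al. (2023) falls to $16(p+1)/3$. As $p$ grows, which is the regime corresponding to continuous time, the reduction tends to two thirds. The reduction that Hu (2026) certifies against a fixed-block benchmark is 32%.

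## 4 Asymptotic properties and inference

A single draw of $(V,U)$ need not give normally distributed errors. For inference we therefore restart the complete version.

Divide the periods into segments of length $H$, the last possibly shorter. In segment $s$, take $Q_t$ and $W_t(q)$ from an independent copy of the first stage. Redraw the statuses only when $Q_t$ changes. For $s\ge2$, let $E_s(q)$ indicate that $Q_t=q$ in the last $p$ periods of segment $s-1$. Its mean is $\pi_0=\{1-(p-1)E(V)/m\}/2>0$. In the first $p$ periods of segment $s$, multiply $W_t(q)$ by $E_s(q)/\pi_0$.

**Theorem 4** (Asymptotic normality). *Suppose that Assumptions 1–2 hold with $p$ and $B$ fixed, and that $Nq_*\ge6$. Let $T\to\infty$, $H\to\infty$ and $H=o(\sqrt T)$, with $N$ allowed to vary. Each of the four restarted estimators $\hat\tau$ is unbiased and, uniformly over $\mathcal Y$,*
$$
\mathrm{var}(\hat\tau)\le\{16/3+o(1)\}mB^2/n .
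$$
*If $\liminf n\,\mathrm{var}(\hat\tau)>0$, then $(\hat\tau-\tau)/\sqrt{\mathrm{var}(\hat\tau)}\xrightarrow{d}\mathcal N(0,1)$.*

Restarting thus preserves the factor $4/3$. Under these conditions, $\hat\tau\pm4B\,\Phi^{-1}(1-a/2)\sqrt{m/(3n)}$ is an asymptotically conservative interval of level $1-a$.

## 5 Numerical comparison

Table 1 uses the worst-case model in Section 5.1 of Yu et al. (2025), with $N=20$, $q_1=0.6$, $q_2=0.4$ and $B=1$. Here $Nq_*=8$. The three middle columns are the risks they report for their optimal designs. The last two columns evaluate our bounds, rounded outward.

**Table 1.** Worst-case combined risk.

| $p$ | $T$ | Regular, $\psi_d=1$ | Regular, $\psi_d=0.5$ | Regular, $\psi_d=0$ | Upper bound (Theorem 1) | Unbiased lower bound (Theorem 2) |
|---|---|---|---|---|---|---|
| 1 | 100 | 0.403 | 0.382 | 0.351 | 0.216 | 0.159 |
| 2 | 160 | 0.497 | 0.476 | 0.447 | 0.203 | 0.149 |

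## 6 Conclusion

A random switching frequency, combined with end-weighted estimators, brings the worst-case risk for direct and spillover effects within a factor of $4/3$ of the asymptotic optimum over all procedures. One procedure serves every weighting of the two effects.

We have not found the exact minimax constant, which lies between $8$ and $32/3$. Our results also require a known bound on the carryover order, and our intervals use the worst-case variance. Data-driven variance estimation remains to be developed.

# Supplementary Material

Sections A–C prove Theorems 1–3, Section D proves Corollary 2, and Section E proves Theorem 4. For sequences indexed by time, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.

## A Proof of Theorem 1

The first lemma bounds the total contribution of the harmonics at any one frequency.

**Lemma S1.** *For $w>0$, let $G(w)=\sum_kk^{-3}g(w/k)$, where $k$ ranges over either the odd or the even integers $k\ge w$. Then $G(w)\le1/(1+6w^2)$.*

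*Proof.* (1) Suppose that $k=1$ does not occur in the sum, and put $u=\max(w,2)$. All indices satisfy $k\ge u$. We have $g(v)\le1/(1+6v^2)$, and $(1+6w^2)/(k^2+6w^2)$ increases in $w$. Therefore
$$
(1+6w^2)G(w)\le(1+6u^2)\sum_k\frac1{k(k^2+6u^2)}.
$$
The summands decrease and the indices have spacing two, so the right side is at most
$$
(1+6u^2)\left\{\frac1{7u^3}+\frac12\int_u^\infty\frac{dk}{k(k^2+6u^2)}\right\}
=\left(6+\frac1{u^2}\right)\left(\frac1{7u}+\frac{\log7}{24}\right).
$$
This decreases in $u$ and is below $0.96$ at $u=2$.

(2) Otherwise the indices are odd and $w\le1$. With $s=w^2$, the claim becomes
$$
\varphi(s):=\sum_{k=3,5,\ldots}\left\{\frac1{k(k^2+6s)}-\frac{3-s/k^2}{60k^3}\right\}\le\frac{3-s}{60}.
$$
The function $\varphi$ is convex, so it suffices to check $s=0$ and $s=1$. Convexity of $x^{-3}$ gives $\sum_{k=11,13,\ldots}k^{-3}\le\frac12\int_{10}^\infty x^{-3}dx=1/400$. Hence
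$$
\varphi(0)\le\tfrac{19}{20}\left(\tfrac1{27}+\tfrac1{125}+\tfrac1{343}+\tfrac1{729}+\tfrac1{400}\right)<0.0493<\tfrac1{20},
$$
$$
\varphi(1)\le\tfrac1{45}+\tfrac1{155}+\tfrac1{385}+\tfrac1{783}+\tfrac1{400}-\tfrac{26}{540}\left(\tfrac1{27}+\tfrac1{125}\right)<0.033<\tfrac1{30}.\qquad\square
$$

**Lemma S2** (Properties of the weights). *Let $(\epsilon,\lambda,\Lambda)$ be $(1/125,\,4/3,\,7)$ or $(1/5,\,2,\,5/2)$. For $q=q_1,q_2$, we have $E\{W_t(q)\mid V\}=1$. For every finitely supported real sequence $y$,*
$$
\mathrm{var}\Big\{\sum_tW_t(q)y_t\Big\}\le\lambda m\|y\|^2,\tag{S1}
$$
$$
E\sum_{\text{runs }R}\Big\{\sum_{t\in R}W_t(q)y_t\Big\}^2\le2\Lambda m\|y\|^2.\tag{S2}
$$

*Proof.* Replacing $U$ by $U+1$ modulo 2 exchanges the two levels. We therefore take $q=q_1$ and omit it from the notation.

(1) *Representation.* Let $a_t=\lfloor x_t/2\rfloor$ and $b_t=\lfloor(x_t-1)/2\rfloor$. Since $0\le x_t-x_{t-p}<1$, checking the two parities of $\lfloor x_t\rfloor$ gives $I_t=a_{t-p}-b_t$. Since every run has at least $p+1$ periods,
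$$
I_t^{\rm first}=a_{t-p}-a_{t-p-1},\qquad I_t^{\rm last}=b_{t+1}-b_t.
$$
Introduce the sawtooth function
$$
\sigma(x)=\lfloor x/2\rfloor-\frac x2+\frac12=\sum_{k\ge1}\frac{\sin(\pi kx)}{\pi k},
$$
where the series converges in $L^2[0,2]$. Put $\xi_t=\sigma(x_t)/D(V)$ and $\xi_t'=\sigma(x_t-1)/D(V)$. Substitute $a_t=(x_t-1)/2+\sigma(x_t)$ and $b_t=x_t/2-1+\sigma(x_t-1)$ into $I_t+\alpha I_t^{\rm first}+\alpha I_t^{\rm last}$. The terms not involving $\sigma$ sum to $\{1+(2\alpha-p)V/m\}/2=D(V)/2$. Thus
$$
W_t-1=2\left\{(1+\alpha)\xi_{t-p}-\alpha\xi_{t-p-1}-(1+\alpha)\xi'_t+\alpha\xi'_{t+1}\right\}.
$$
In particular, $E(W_t\mid V)=1$.

Split $\xi=\xi^{\rm ev}+\xi^{\rm od}$ according to the parity of $k$ in the series. Then $\xi'=\xi^{\rm ev}-\xi^{\rm od}$, and integration over $U$ shows that the two parts are uncorrelated at all lags. With
$$
u_t=(1+\alpha)y_{t+p}-\alpha y_{t+p+1},\qquad u'_t=(1+\alpha)y_t-\alpha y_{t-1},
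$$
we obtain
$$
\mathrm{var}\langle W,y\rangle=4E\langle\xi^{\rm ev},u-u'\rangle^2+4E\langle\xi^{\rm od},u+u'\rangle^2.\tag{S3}
$$

(2) *Spectral bound.* For a finitely supported sequence $f$, write $\hat f(\omega)=\sum_tf_te^{\mathrm i\omega t}$ and $K(f)=\sum_{s,t}f_sf_te^{-\theta|s-t|}$. Apply Parseval's identity in $U$, and note that $D(V)^{-2}$ cancels against the density of $V$. Substituting $w=kv$ and using Lemma S1 gives
$$
\begin{aligned}
E\langle\xi^{\rm od},f\rangle^2
&=\frac1{2\pi^2c_\epsilon}\sum_{k\text{ odd}}\frac1{k^2}\int_\epsilon^1g(v)\,|\hat f(\pi kv/m)|^2dv\\
&\le\frac1{2\pi^2c_\epsilon}\int_0^\infty\frac{|\hat f(\pi w/m)|^2}{1+6w^2}\,dw
=\frac{K(f)}{4\sqrt6\,\pi c_\epsilon}.
\end{aligned}
$$
The last equality follows from $\int_0^\infty\cos(\pi wh/m)(1+6w^2)^{-1}dw=\pi e^{-\theta|h|}/(2\sqrt6)$. The same bound holds for $\xi^{\rm ev}$.

Let $r=e^{-\theta}=\alpha/(1+\alpha)$. The kernel $r^{|h|}$ has Fourier series $(1-r^2)/|1-re^{\mathrm i\omega}|^2$, whereas
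$$
|\hat u(\omega)|^2=|\hat u'(\omega)|^2=(1+\alpha)^2|1-re^{\mathrm i\omega}|^2|\hat y(\omega)|^2.
$$
Hence $K(u)=K(u')=(1+2\alpha)\|y\|^2=\beta m\|y\|^2$. By (S3) and the parallelogram identity for $K$,
$$
\mathrm{var}\langle W,y\rangle\le\frac{4}{\sqrt6\,\pi}\,\frac{\beta}{c_\epsilon}\,m\|y\|^2\le0.52\,\frac{\beta}{c_\epsilon}\,m\|y\|^2.\tag{S4}
$$

(3) *Constants.* Let $g_j=\int_\epsilon^1v^jg(v)\,dv$, $A(v)=\arctan(\sqrt6v)/\sqrt6$ and $\ell(v)=\log(1+6v^2)$. The following values are rounded to four decimals.

| $j$ | Antiderivative of $v^jg(v)$ | $g_j$ for $\epsilon=1/125$ | $g_j$ for $\epsilon=1/5$ |
|---|---|---|---|
| $-1$ | $(19/20)\log v-\ell(v)/2+v^2/120$ | 3.6225 | 0.6716 |
| $0$ | $A(v)-v/20+v^3/180$ | 0.4310 | 0.2626 |
| $1$ | $\ell(v)/12-v^2/40+v^4/240$ | 0.1413 | 0.1244 |
| $2$ | $\{v-A(v)\}/6-v^3/60+v^5/300$ | 0.0728 | 0.0706 |

Expanding $D(v)=(1-v)+\beta v$ and applying the arithmetic–geometric mean inequality,
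$$
\frac{c_\epsilon}\beta=\frac{g_0-2g_1+g_2}{\beta}+2(g_1-g_2)+\beta g_2\ge2(g_1-g_2)+2\sqrt{(g_0-2g_1+g_2)g_2}.
$$
Allowing for rounding, the right side exceeds $0.39$ for $\epsilon=1/125$ and $0.26$ for $\epsilon=1/5$. Thus (S4) implies (S1).

Since $\beta>3/2$, the ratio $D(v)/(1+v/2)$ is increasing. Replacing $D(v)$ by $1+v/2$ in the density can therefore only increase the mean of $1/V$. This gives
$$
E(1/V)\le\frac{g_{-1}+g_0+g_1/4}{g_0+g_1+g_2/4}\le
\begin{cases}6.93,&\epsilon=1/125,\\2.39,&\epsilon=1/5.\end{cases}\tag{S5}
$$

(4) *Run totals.* Let $M_t$ be the sum of $W_s$ over the run containing $t$. By the Cauchy–Schwarz inequality, the left side of (S2) is at most $\sum_tE(W_tM_t)y_t^2$.

Given $V$, the first stage is stationary. The event $S$ that a run at level $q_1$ starts at time 0 has conditional probability $V/(2m)$. Summing over the position of time 0 within its run and shifting time gives
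$$
E(W_0M_0^k\mid V)=\frac V{2m}E(M_0^{k+1}\mid V,S),\qquad k=0,1.
$$
The case $k=0$ shows that $E(M_0\mid V,S)=2m/V$. A run $R$ at level $q_1$ has total weight $2(|R|-p+2\alpha)/D(V)$. Given $V$, this takes at most two values, which differ by at most 2. Hence $\mathrm{var}(M_0\mid V,S)\le1$. Since $m\ge2$, the case $k=1$ yields
$$
E(W_0M_0\mid V)\le\frac{2m}V+\frac V{2m}\le2m\left(\frac1V+\frac1{16}\right).
$$
By (S5), $E(W_tM_t)\le2\Lambda m$, which proves (S2). $\square$

*Proof of Theorem 1.* For a cell $c=(q,z)$, let $y_i^c=(Y_{i,t}(q,z))_{p<t\le T}$, extended by zero, and let $\bar y^c=N^{-1}\sum_iy_i^c$. Each estimand contrasts two cells. Sums over $c$ below run over these two.

Condition on $(V,U)$ and the group sizes. Only clean periods have positive weight, so $n\hat Y(q,z)$ has conditional mean $\langle W(q),\bar y^c\rangle$. Lemma S2 gives unbiasedness. By (S1) and $(a-b)^2\le2a^2+2b^2$, the conditional mean of $n\hat\tau$ has variance at most
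$$
\frac{8m}3\sum_c\|\bar y^c\|^2.\tag{S6}
$$

The runs contribute conditionally independent terms. For a run $R$, put $A^c_{i,R}=\sum_{t\in R}W_t(q)y^c_{i,t}$, and let $S^2_{c,R}$ be the variance of these $N$ numbers with divisor $N-1$. The run contributes a sample mean of them to a spillover estimator, up to sign, and a difference of two such means to a direct estimator. All groups have at least six units. The variance formula for simple random sampling in the first case, and Neyman's bound in the second, show that the conditional variance of the contribution is at most $\sum_cS^2_{c,R}/6$.

Apply (S2) to each $y_i^c-\bar y^c$. Since $N\ge12$, the expected conditional variance of $n\hat\tau$ is at most
$$
\frac{14m}{6(N-1)}\sum_c\sum_i\|y_i^c-\bar y^c\|^2\le\frac{8m}{3N}\sum_c\sum_i\|y_i^c-\bar y^c\|^2.
$$
Adding (S6) gives
$$
n^2\,\mathrm{var}(\hat\tau)\le\frac{8m}{3N}\sum_c\sum_i\|y_i^c\|^2\le\frac{16}3mnB^2.\qquad\square
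$$

## B Proof of Theorem 2

We use pairs of outcomes that cannot both be observed, as do Kandiros et al. (2026), and reduce the problem to estimating a binomial parameter.

(1) *The potential outcomes.* For $j=1,\ldots,J$, let block $j$ be $\{jm,\ldots,jm+p\}$, and put $\rho=Jm/n$. For every $t$ in block $j$, the window $[t-p,t]$ contains $jm$.

Given $\mu\in(-1,1)$, draw independent $\upsilon_j$ uniformly on $[-1,1]$, and set
$$
X_{j,1}=\mathrm{sign}(\mu-\upsilon_j),\qquad X_{j,2}=\mathrm{sign}(-\mu-\upsilon_j).
$$
For $t$ in block $j$, let $Y_{i,t}(q_a,z)=(2z-1)BX_{j,a}$. Set all other potential outcomes to zero. Then
$$
\tau^d(q_1)-\tau^d(q_2)=\tau^s(1)-\tau^s(0)=4B\rho\Delta,\qquad\Delta=\frac1{2J}\sum_j(X_{j,1}-X_{j,2}).
$$
Here $E(\Delta\mid\mu)=\mu$ and $\mathrm{var}(\Delta\mid\mu)\le|\mu|/J$. Since $a^2+b^2\ge(a-b)^2/2$, every procedure and every prior on $\mu$ satisfy
$$
\sup_{\mathcal Y}\mathcal L\ge8B^2\rho^2\inf_{\hat\Delta}E(\hat\Delta-\Delta)^2.\tag{S7}
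$$

(2) *The information in the data.* The outcomes in block $j$ can reveal only the sign $X_{j,a}$ with $q_a=Q_{jm}$. This level is chosen before any outcome of the block is seen. Let $\eta_j=X_{j,1}$ if $Q_{jm}=q_1$, and $\eta_j=-X_{j,2}$ otherwise. In either case $\eta_j$ has mean $\mu$, conditionally on $\mu$, the seed and the earlier signs. Given $\mu$, the $\eta_j$ are therefore independent signs with mean $\mu$, independent of the seed. All the data are functions of the seed and these signs.

(3) *The Bayes risk.* Let $(1+\mu)/2$ have the $\mathrm{Beta}(k/2,k/2)$ distribution with $k=J^{4/5}$. The beta–binomial Bayes risk for $\mu$ is
$$
\frac{k}{(k+1)(k+J)}\ge\frac1{J(1+J^{-1/5})^2}\ge\frac{(1-J^{-1/5})^2}{J}.
$$
Also $E\mu^2=1/(k+1)$, so $E(\Delta-\mu)^2\le J^{-7/5}$. The triangle inequality in $L^2$ gives
$$
E(\hat\Delta-\Delta)^2\ge J^{-1}(1-2J^{-1/5})_+^2.
$$
Substituting into (S7) proves the first claim.

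If the four estimators are unbiased, take $\mu=0$, so that $\Delta=0$. The two estimators of $\Delta$ used to derive (S7) have mean $\mu$ for every $\mu$. By the Cramér–Rao inequality, their variances at $\mu=0$ are at least $1/J$. This proves the second claim. $\square$

## C Proof of Theorem 3

(1) *Upper bound.* Use the notation of Section A and condition on $(V,U)$. The conditional means are unchanged, so the estimators are unbiased.

For the direct effect at $q$, abbreviate the two cells by 1 and 0, and put $d=\|\bar y^1-\bar y^0\|^2\le4nB^2$. By (S1), the conditional mean of $n\hat\tau^d(q)$ has variance at most $2md$. The conditional variance equals
$$
N^{-2}\sum_i\sum_R\left\{\sqrt{\bar q/q}\,A^1_{i,R}+\sqrt{q/\bar q}\,A^0_{i,R}\right\}^2.
$$
By (S2) and Jensen's inequality, its expectation is at most
$$
\frac{5m}{N^2}\sum_i\left\{\frac{\|y_i^1\|^2}q+\frac{\|y_i^0\|^2}{\bar q}-\|y_i^1-y_i^0\|^2\right\}\le\frac{5m}N\left\{\frac{nB^2}{q\bar q}-d\right\}.
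$$
Therefore
$$
\mathrm{var}\{\hat\tau^d(q)\}\le\frac{mB^2}n\left\{8\left(1-\frac2N\right)_++\frac5{Nq\bar q}\right\}.
$$

For a spillover effect, let $\pi_c=q^z\bar q^{1-z}$. By (S1) and (S2), each cell contributes at most $\{4+5(\pi_c^{-1}-1)/N\}mB^2/n$ to the variance bound. The sum over the four cells is at most $\{16(1-1/N)+5\kappa_1/2\}mB^2/n$. Combining the direct and spillover bounds proves the claim for $\mathcal R_{\rm Ber}$.

The upper rate follows because $\kappa_0\le8$, $\kappa_1\le8/(Nq_*)$, and estimating every effect by zero gives $\mathcal L\le8B^2$.

(2) *Lower bound of order $mB^2/n$.* Note that $\rho\ge1/2$. If $J\ge4^5$, use Theorem 2. Otherwise, use only the first block of Section B, with independent fair signs $X_{1,1}$ and $X_{1,2}$. One of them is never seen, so $\mathcal R^*\ge2B^2m^2/n^2$. This suffices because $m/n>4^{-5}$.

(3) *Lower bound of order $B^2\min\{1,1/(NJq_*)\}$.* If $q_*\ge10^{-3}$, this follows from (2). Assume $q_*<10^{-3}$, and choose a cell $c=(q,z)$ with $\pi_c=q_*$. For $t$ in block $j$, set $Y_{i,t}(q,z)=BX_{i,j}$ with $X_{i,j}=\pm1$, and set all other outcomes to zero.

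One direct effect and one spillover effect equal $\pm B\rho\bar X$, where $\bar X$ is the mean of the $NJ$ signs. It thus suffices to bound the Bayes risk for $\bar X$. Reveal $X_{i,j}$ whenever $(Q_{jm},Z_{i,jm})=(q,z)$. The seed and the revealed signs determine the data. By (1) of Section 3.2, the expected number of revealed signs is at most $h=NJq_*$.

If $h\le1/2$, let all the signs equal one fair sign. With probability at least $1/2$ none is revealed, so the Bayes risk is at least $1/2$.

If $h>1/2$, put $\delta=(32h)^{-1/2}\le1/4$. Choose $\mu=\pm\delta$ with equal probabilities, and then draw independent signs with mean $\mu$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most
$$
h\delta\log\frac{1+\delta}{1-\delta}\le3h\delta^2=\frac3{32}.
$$
By Pinsker's inequality, any estimate fails to have the sign of $\mu$ with probability at least $3/8$. Chebyshev's inequality gives $\mathrm{pr}(|\bar X-\mu|>\delta/2)\le128q_*<1/4$. The estimate thus misses $\bar X$ by at least $\delta/2$ with probability at least $1/8$, and the Bayes risk is at least $1/(1024h)$.

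Since $J\le n/m$, parts (2) and (3) together give the lower rate. $\square$

## D Proof of Corollary 2

Define
$$
\gamma_1=\kappa_0+\kappa_1,\qquad
\gamma_2=8\psi_dI(N\ge2)+\frac4N\sum_{a=1}^2\left(q_a^{-2}+\bar q_a^{-2}-q_a^{-1}-\bar q_a^{-1}\right).
$$
Let $1=t_0<\cdots<t_L$ be the optimal decision points, with $t_{L+1}=T+1$. For large $T$ we have $L\ge1$. Theorem 2 of Yu et al. (2025) and its proof express $n^2\mathcal R_{\rm reg}/B^2$ as
$$
\Big\{\sum_{l=0}^L(t_{l+1}-t_l)^2+(L-1)p^2+2p(t_L-t_1)\Big\}\gamma_1+Lp^2\gamma_2
$$
plus a nonnegative term.

Put $\Gamma=2p\{\gamma_1+\sqrt{\gamma_1(\gamma_1+\gamma_2)}\}$. An interior interval of length $b$ contributes at least $\gamma_1(b^2+2pb)+(\gamma_1+\gamma_2)p^2\ge\Gamma b$. An end interval of length $b$ contributes at least $\gamma_1b^2\ge\Gamma b-\Gamma^2/(4\gamma_1)$. Hence $\liminf n\mathcal R_{\rm reg}/B^2\ge\Gamma$.

(1) Since $\kappa_1\ge16/N$, we have $\gamma_1\ge8$. For $N\ge2$, we also have $\gamma_2\ge\max\{8\psi_d,\,2/(Nq_*^2)\}$. Thus
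$$
\Gamma\ge16p\max\left\{1+\sqrt{1+\psi_d},\ \frac1{2q_*\sqrt N}\right\},
$$
and the claim follows from Theorem 1.

(2) The inequality $q^{-2}+\bar q^{-2}\ge2/(q\bar q)$ gives $\gamma_2\ge2\kappa_1$. By the Cauchy–Schwarz inequality, $\sqrt{\gamma_1(\gamma_1+\gamma_2)}\ge\kappa_0+\sqrt3\,\kappa_1$. Therefore
$$
\Gamma\ge2p\{2\kappa_0+(1+\sqrt3)\kappa_1\}>2p\left(2\kappa_0+\tfrac52\kappa_1\right),
$$
and the claim follows from Theorem 3. $\square$

## E Proof of Theorem 4

Write $W'_t(q)$ for the restarted weights. If $W'_t(q)>0$, then the level is $q$ and all statuses are constant on $[t-p,t]$. Independence of the copies gives $EW'_t(q)=1$, so the estimators are unbiased. The weights are bounded by a constant depending only on $p$.

(1) *Variance.* The proof of Theorem 1 applies (S1) and (S2) only to sequences bounded by $2B$ and supported on $\{p+1,\ldots,T\}$. It suffices to verify both inequalities for such sequences, with uniform additive errors $o(n)$.

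Without the factors $E_s(q)/\pi_0$, the segments contribute independently to $\langle W'(q),y\rangle$, with total variance at most $(4/3)m\|y\|^2$. These factors add $O(n/H)$ bounded, centered, 1-dependent corrections. Minkowski's inequality then gives (S1) with error $O(n/\sqrt H)$.

The runs of each copy have at most $125m$ periods. For large $H$, every full segment therefore contains a switch, and the actual runs have at most $250m$ periods. If $M'_t$ denotes the total weight of the actual run containing $t$, then $W'_tM'_t$ is bounded. It equals the corresponding quantity for the segment's own copy unless $t$ is within $126m$ of an end of the segment. Step (4) of Lemma S2 now gives (S2) with error $O(n/H)$.

(2) *Normality.* Write $n(\hat\tau-\tau)=\sum_sX_s$, where $X_s$ collects the periods of segment $s$. Then $EX_s=0$ and $|X_s|=O(H)$, uniformly in $N$.

Generate in advance an independent assignment of units for every period and level, to be used if a run starts there. Since every full segment contains a switch, $X_s$ depends only on the randomness attached to segments $s-1$ and $s$. The array $(X_s)$ is thus 1-dependent.

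Theorem 1.1 of Janson (2021) states that the standardized row sums of a centered array with a fixed dependence range are asymptotically standard normal under the Lindeberg condition. Here $\mathrm{var}(\sum_sX_s)$ is at least a positive multiple of $n$, and $\max_s|X_s|=o(\sqrt n)$. The Lindeberg sums therefore vanish for all large $n$, which completes the proof. $\square$
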